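# Optimal Multimarginal Schrödinger Bridge over Many Random Measures: Convergence to the Minimum Spanning Tree of the Ground Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph of the optimal multimarginal Schrödinger bridge (MSB) is a minimum spanning tree whose vertices are probability measures. We ask what this tree looks like over a large number $s$ of random measures on $n$ fixed ground points. For ground points in general position, we show that after division of graph distances by $\log s$, it converges to the classical minimum spanning tree of the ground points. A ground edge of cost $C_{xy}$ becomes a path with $2\log s/\big((2n-3)\log\coth(C_{xy}/2\eta)\big)$ edges, up to an error bounded in probability, where $\eta$ is the regularization parameter. We also show that the tree has hubs whose degrees are explicit powers of $s$, and that the fluctuations of its cost are Gaussian only when $n=2$.

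## I. Introduction

**Optimal multimarginal Schrödinger bridge (MSB).** Fix $n\ge2$ ground points, an $n\times n$ cost matrix $C$, and $\eta>0$. Let $K:=\exp(-C/\eta)$ entrywise. Let $\Delta$ be the simplex of probability vectors on the ground points. It has dimension $d:=n-1$ and *corners* $\delta_1,\dots,\delta_n$. For $\mu_1,\dots,\mu_s\in\Delta$, Bondar and Halder [1] introduced the problem

$$\eta W_s:=\min_{\mathcal G}\ \min_{M}\ \sum_{\{i,j\}\in\mathcal E(\mathcal G)}\langle C,M^{ij}\rangle-\eta H(M).$$

Here $\mathcal G$ ranges over connected graphs on the $s$ measures, $M$ ranges over their couplings, $M^{ij}$ is a two-variable marginal of $M$, and $H$ is the Shannon entropy. They proved [1, Sec. III-B] that the optimal graph is the minimum spanning tree (MST) $\mathcal T_s$ for the weights

$$g(a,b):=\min_{M\text{ couples }a,b}\ \sum_{x,y}M_{xy}\log\frac{M_{xy}}{K_{xy}a_xb_y},$$

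and that

$$W_s=\sum_{\{a,b\}\in\mathcal T_s}g(a,b)-\sum_{i=1}^sH(\mu_i).\tag{1}$$

**Related works.** The MSB on a given tree is developed in [2]. Recent work treats many marginals in a given time order [3] and estimation on a given graph [4]. To our knowledge, the optimal graph of [1] has not been studied for large $s$.

The MST of $s$ random points in $\mathbb R^d$, $d\ge2$, has an extensive theory. Its length divided by $s^{1-1/d}$ tends to a constant [5], and for uniform points the fluctuations are Gaussian [6]. Its degrees are bounded and have limiting frequencies [7]. Weights comparable to a power of the distance are considered in [8]. These results do not cover $g$, which does not vanish on the diagonal. For independent edge weights, distances in the MST have order $s^{1/3}$ and the limit tree is random [9]. The closest precedent for our result on the cost is due to Penrose and Wade [10], who found a transition from Gaussian to boundary-driven fluctuations in the minimal directed spanning tree.

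**Many random vertices.** We take $\mu_1,\mu_2,\dots$ independent, with a continuous, strictly positive density $f$ on the closed simplex. Volume on $\Delta$ is Lebesgue measure in any $d$ coordinates. We keep $n,C,\eta$ fixed and ask for the shape of $\mathcal T_s$ as $s\to\infty$. Throughout we assume:

**(A1)** $C$ is symmetric with zero diagonal, and $K$ is positive definite.

In particular, $K_{xy}<1$ for $x\ne y$. To identify the limit shape we also assume general position:

**(A2)** The entries $C_{xy}$, $x<y$, are distinct. Every square submatrix $K_{ST}$, and every square matrix of the form $[K_{ST}\ \ \mathbf 1]$, is nonsingular.

For the squared Euclidean cost, (A1) holds for all distinct ground points and (A2) holds for almost all of them. Indeed, each determinant in (A2) is analytic in the points. To see that it is not identically zero, pair each index in $T\setminus S$ with its own index in $S\setminus T$, place paired points at one site, and move all sites apart. The determinant then tends to $\pm1$.

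**Motivation.** The optimal graph is meant to describe how the observed measures relate to one another. To interpret it, one should know which features appear even when the measures are sampled independently. We find that hubs and a fixed backbone both appear, and that the backbone does not depend on $f$.

**Contributions.** There are three results.

- The rescaled tree converges to the MST of the ground points, with explicit edge lengths, and its diameter has order $\log s$ (Theorem 1).
- The nearest neighbor of a typical vertex has degree of order $s^{2(d-k)/(2d-k)}$, where $k\in\{0,\dots,d\}$ is determined by that vertex (Theorem 2). The largest degree has order $s$.
- The cost contains a term of the Euclidean order $s^{1-1/d}$ whose coefficient remains random in the limit. Its fluctuations are non-Gaussian for every $n\ge3$ (Theorem 3).

**Organization.** Sec. II reduces $\mathcal T_s$ to a nearest-neighbor map. Sec. III derives the limit shape, and Sec. IV treats degrees and cost. Sec. V gives two examples, and Sec. VI concludes.

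## II. Optimal MSB and Nearest Neighbors

Products, quotients, exponentials and logarithms of vectors are entrywise. Gradients on $\Delta$ are defined up to adding multiples of $\mathbf 1$. The letters $c,L$ denote positive constants that may change, and $\lesssim,\asymp$ hide such constants. We write $O_P(1)$ for a tight sequence, and $\Theta_P(1)$ if its reciprocal is tight as well. A *vertex* always means one of $\mu_1,\dots,\mu_s$.

Define

$$h(a):=\tfrac12g(a,a),\qquad R(a):=\min_{b\in\Delta}g(a,b),\qquad \Lambda(a,b):=-\langle a,\log Kb\rangle.$$

The next proposition collects facts that are essentially known. Part (i) uses the implicit function method of [11], [12]. Part (ii) is a quantitative form of results in [13]. Part (iii) is the link with rate–distortion theory [14] and maximum-likelihood deconvolution [15]. We include proofs because we need uniformity up to the boundary.

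**Proposition 1.**

(i) *The function $g$ is symmetric, nonnegative, convex in each argument, and analytic on $\Delta\times\Delta$ up to the boundary. In particular,*

$$|g(a,b)-g(a,b')-g(a',b)+g(a',b')|\lesssim|a-a'|\,|b-b'|.\tag{2}$$

(ii) *The function $h$ is strongly concave, $\nabla h(a)=\nabla_2g(a,a)$, and $g(a,b)\ge h(a)+h(b)$.*

(iii) *We have $g\ge\Lambda$. A point $\nu$ minimizes $g(a,\cdot)$ if and only if $q:=a/K\nu$ satisfies $Kq\le\mathbf 1$. In that case $R(a)=\Lambda(a,\nu)$, the gradient $\nabla_2g(a,\nu)=\zeta:=-\log Kq\ge0$ vanishes on $\operatorname{supp}\nu$, and*

$$g(a,b)-R(a)\ge\langle\mathbf 1-Kq,b\rangle+\tfrac12\sum_xa_x\big(K(b-\nu)\big)_x^2.\tag{3}$$

*Proof.* Put $\Psi_a\varphi:=-\log K(ae^\varphi)$. By Sinkhorn's theorem [16], applied on the supports, the system $\varphi=\Psi_b\psi$, $\psi=\Psi_a\varphi$ has a solution, unique up to opposite constant shifts. By duality it attains the maximum in

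$$g(a,b)=\max_{\varphi,\psi}\ \langle a,\varphi\rangle+\langle b,\psi\rangle-\log\langle ae^\varphi,K(be^\psi)\rangle.\tag{4}$$

The logarithm vanishes whenever either equation of the system holds.

(i) Symmetry and nonnegativity follow from the definition. The map $\Psi_a\Psi_b\psi$ is analytic in $(\psi,a,b)$ for $(a,b)$ near $\Delta\times\Delta$. On $\Delta\times\Delta$, its Jacobian in $\psi$ is a stochastic matrix with a strictly positive column. It is therefore a strict contraction of $\mathbb R^n/\mathbb R\mathbf 1$ in the oscillation norm. The implicit function theorem gives analyticity of the potentials and of $g$.

By (4), $g(a,b)=\max_\varphi\{\langle a,\varphi\rangle+\langle b,\Psi_a\varphi\rangle\}$. This gives convexity in $b$. It also gives $\nabla_2g=\psi$, first in the interior and then everywhere by continuity.

(ii) The gradient identity follows from symmetry. For $b=a$ we may take $\varphi=\psi=:\varphi_a=\nabla h(a)$. The vector $m:=ae^{\varphi_a}$ then satisfies

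$$Km=e^{-\varphi_a},\qquad a=m\,Km,\qquad\langle m,Km\rangle=1.$$

Let $m'$ correspond to $a'$. Inserting $\varphi_a,\varphi_{a'}$ in (4), and using $\langle m,Km'\rangle\le1$ from Cauchy–Schwarz, gives $g(a,a')\ge h(a)+h(a')$. Two applications of $u\log(u/v)\ge u-v$ give

$$\langle a-a',\varphi_{a'}-\varphi_a\rangle\ge\langle m-m',K(m-m')\rangle\gtrsim|a-a'|^2.$$

The last step holds because $a$ is a Lipschitz function of the bounded vector $m$.

(iii) Taking $\psi=0$ and $\varphi=-\log Kb$ in (4) gives $g\ge\Lambda$. Since $\langle\nu,Kq\rangle=1$, the optimality condition for the convex function $\Lambda(a,\cdot)$ is $Kq\le\mathbf 1$, and it forces equality on $\operatorname{supp}\nu$. Under this condition $(-\log K\nu,\zeta)$ solves the system, so $g(a,\nu)=\Lambda(a,\nu)$. Thus both functions have the same minimum and minimizers. Finally, (3) follows from $g\ge\Lambda$ and $(-\log)''\ge1$ on $(0,1]$. ∎

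For interior $a$, the function $g(a,\cdot)$ is analytic and, by (3), nonconstant. Hence the edge weights are almost surely distinct and $\mathcal T_s$ is unique. Write $\operatorname{dist}$ for its graph distance. We will use the standard *minimax property*: among all walks joining two vertices, the tree path minimizes the largest edge weight.

For a vertex $a$, let $\pi a$ be the other vertex that minimizes $g(a,\cdot)$. The edge $\{a,\pi a\}$ belongs to $\mathcal T_s$, and the weights of these edges do not increase along an orbit of $\pi$. They form a forest, each component of which contains exactly one *mutual pair* $\pi a=b$, $\pi b=a$.

**Proposition 2.** *The expected number of components of this forest is bounded in $s$. Hence all but $O_P(1)$ edges of $\mathcal T_s$ have the form $\{a,\pi a\}$. Moreover, $\operatorname{diam}\mathcal T_s=O_P(\log s)$.*

*Proof.* Let $Z$ be the set of $p$ that minimize $g(p,\cdot)$. For $p\in Z$, the gradient $\nabla h(p)=\zeta\ge0$ vanishes on $\operatorname{supp}p$. So $p$ is the unique maximizer of $h$ on the face spanned by $\operatorname{supp}p$, and $Z$ is finite. Put

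$$\rho_p(a):=\langle\zeta,a\rangle+|a-p|^2.$$

*Step 1: a set of good neighbors.* Let $a$ be near $p$, and put

$$\lambda:=\langle\zeta,a\rangle,\qquad u:=\sum_{y:\,\zeta_y>0}a_y(\delta_y-p).$$

Then $\langle\zeta,u\rangle=\lambda$ and $|u|\lesssim\lambda\lesssim|a-p|$. For $\alpha\in(0,1)$ define

$$b^*:=a+\alpha(a-p)-(1+\alpha)u.$$

This point is near $p$ and has nonnegative coordinates outside $\operatorname{supp}p$, so it lies in $\Delta$. Also $\langle\zeta,b^*-a\rangle=-\lambda$. Taylor's formula and strong concavity give

$$\begin{aligned}g(a,b^*)-g(a,a)&\le\langle\nabla h(a),b^*-a\rangle+L|b^*-a|^2\\&\le-\lambda-(c\alpha-L\alpha^2)|a-p|^2+L\lambda|a-p|.\end{aligned}$$

Fix $\alpha$ small. On a small open neighborhood $U_p$ of $p$, the right side is at most $-2c_0\rho_p(a)$ for some $c_0>0$.

Now let $b\in\Delta$ satisfy $\rho_p(b)\le\rho_p(a)$. For a small fixed $\varepsilon$, the segment from $b^*$ to $b^*+\varepsilon(b-p)$ lies in $\Delta$. Along it, $\nabla_2g(a,\cdot)=\zeta+O(\sqrt{\rho_p(a)})$. So $g(a,\cdot)$ increases along it by at most $L\varepsilon\rho_p(a)\le c_0\rho_p(a)$.

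Take the $U_p$ disjoint, and set $\rho:=\rho_p$ on $U_p$ and $\rho:=1$ elsewhere. Define

$$D(a):=\{b:\ g(a,b)\le g(a,a)-c_0\rho(a)\}.$$

For $a\in U_p$, this set contains a copy of $\{\rho_p\le\rho_p(a)\}$ scaled by $\varepsilon$. Its probability under $f$ is thus at least $cF_p(\rho_p(a))$, where $F_p$ is the distribution function of $\rho_p(\mu_1)$. Outside the $U_p$, compactness gives $g(a,a)-R(a)\ge c$. After reducing $c_0$, the set $D(a)$ therefore has probability at least $c$ there.

*Step 2: few vertices are stuck.* Call a vertex $a$ *stuck* if $D(a)$ contains no other vertex, and let $N$ count such vertices. Since $F_p(\rho_p(\mu_1))$ is uniform on $[0,1]$,

$$\mathbb EN\le se^{-c(s-1)}+s|Z|\int_0^1e^{-c(s-1)v}\,dv\lesssim1.$$

If $a$ is not stuck, Proposition 1(ii) gives

$$h(\pi a)\le g(a,\pi a)-h(a)\le h(a)-c_0\rho(a).\tag{5}$$

So every orbit of $\pi$ reaches a stuck vertex, and the forest has at most $N$ components.

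*Step 3: orbits reach them quickly.* We argue as in Łojasiewicz-type analyses of proximal iterations [17]. Taylor's formula gives $\min_{p\in Z}|h(a)-h(p)|\lesssim\rho(a)$. With probability tending to one, no vertex is within $s^{-2}$ of $Z$, so $\rho\ge s^{-4}$ at all vertices.

Cut the range of $h$ at the values $h(p)\pm2^js^{-4}$, for $p\in Z$ and $j\ge0$. This gives $O(\log s)$ intervals, and the one containing $h(a)$ has length $O(\rho(a))$. By (5), an orbit spends $O(1)$ steps in each interval before reaching a stuck vertex.

Thus $N$ balls of radius $r=O(\log s)$ cover $\mathcal T_s$. A tree path has at most $2r+1$ vertices in each ball, so the diameter is at most $N(2r+1)$. ∎

## III. Limit Shape of the Optimal MSB

Let $v_x$ be the vertex closest to the corner $\delta_x$. We first study the tree near the corners, then the paths between the $v_x$, and finally the position of a typical vertex. Secs. III-B and III-C assume (A2).

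### A. The Tree near a Corner

We have $g(\delta_x,b)=\sum_yb_yC_{xy}/\eta\asymp|b-\delta_x|$. By (2), there is $r_0>0$ such that

$$g(a,b)-g(a,\delta_x)\asymp|b-\delta_x|\qquad\text{for }|a-\delta_x|\le r_0,\ b\in\Delta.\tag{6}$$

**Proposition 3.** *There are $r_1>0$ and $N_x=O_P(1)$ with the following property. If two vertices lie within $r\le r_1$ of $\delta_x$, then their tree path stays within $O(r)$ of $\delta_x$, has edge weights $O(r)$, and has at most $N_x$ edges.*

*Proof.* The direct edge has weight $O(r)$, so the minimax property bounds the weights. Applying (6) inductively along the path bounds the distances to $\delta_x$, provided $r_1$ is small.

Suppose both ends of an edge of the path were farther than $L|v_x-\delta_x|$ from $\delta_x$, with $L$ large. By (6), each end would have a lighter edge to $v_x$, contradicting the minimax property. So every edge has an end within that distance. Since $|v_x-\delta_x|=O_P(s^{-1/d})$, there are $O_P(1)$ such vertices. ∎

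### B. Paths between Corners

Let $\mathcal T_0$ be the MST of the ground points for the weights $C_{xy}$. Give each of its edges the length

$$\ell_{xy}:=\frac{2}{(2n-3)\log\coth(C_{xy}/2\eta)},$$

and let $\ell(\cdot,\cdot)$ be the resulting path metric.

Fix an edge $\{x,y\}$ of $\mathcal T_0$, and let $A$ be the component containing $x$ after its removal. Then $\kappa:=K_{xy}$ is strictly larger than every other entry of $K$ between $A$ and $A^c$. Define

$$\theta:=\frac{1-\kappa}{1+\kappa}=\tanh\frac{C_{xy}}{2\eta},\qquad g_0:=-\log\frac{1+\kappa}2,\qquad p_t:=\frac{1+t}2\delta_x+\frac{1-t}2\delta_y.$$

We measure position along and away from the segment $[\delta_x,\delta_y]$ by

$$t(b):=b(A)-b(A^c),\qquad\beta(b):=1-b_x-b_y,\qquad\omega_u(b):=(t(b)-u)^2+\beta(b).$$

Note that $|b-p_{t(b)}|\lesssim\beta(b)$ and $|b-p_u|^2\lesssim\omega_u(b)$. Uniformly for $|u|\le1$ and $0<\sigma\le1$,

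$$\mathbb P\big(\omega_u(\mu_1)\le\sigma^2\big)\asymp\sigma^{2d-1},\tag{7}$$

because one coordinate has range of order $\sigma$ and the other $d-1$ have range of order $\sigma^2$.

**Proposition 4.**

(i) *For $t\in[0,1]$ and $u:=\min(t/\theta,1)$, we have $g(p_t,b)-g(p_t,p_u)\gtrsim\omega_u(b)$. The reverse bound also holds when $t\le\theta$. Moreover, $g(p_0,p_0)=g_0$.*

(ii) *If $t(a)\ge0\ge t(b)$, then $g(a,b)-g_0\asymp\omega_0(a)+\omega_0(b)$.*

*Proof.* (i) The $x$ and $y$ entries of $Kp_u$ are $\frac{1+\kappa}2(1\pm\theta u)$. For $t\le\theta$, the vector $q=p_t/Kp_u$ therefore equals $\bar q:=(\delta_x+\delta_y)/(1+\kappa)$. For $t\ge\theta$, it is a convex combination of $\bar q$ and $\delta_x$.

For $w\ne x,y$, one of $K_{wx},K_{wy}$ is below $\kappa$ and the other is below $1$. Hence $Kq\le\mathbf 1$, with $1-(Kq)_w\ge c$ for such $w$. So $p_u$ is a minimizer, and $g(p_0,p_0)=\Lambda(p_0,p_0)=g_0$. The lower bound follows from (3), since $(p_t)_x\ge\frac12$ and

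$$\big(K(b-p_u)\big)_x=\tfrac{1-\kappa}2\big(t(b)-u\big)+O(\beta(b)).$$

When $t\le\theta$ we have $\zeta_x=\zeta_y=0$, and Taylor's formula gives the upper bound.

(ii) The upper bound follows from (i) and (2). For the lower bound, put $u:=t(b)$. Bound the entries of $K$ by $1$ within each side of the cut and by $\kappa$ across it. This gives

$$(Kb)_w\le\tfrac{1+\kappa}2(1\pm\theta u),$$

with the plus sign for $w\in A$. If $w\ne x,y$, all off-diagonal entries in row $w$ were strictly overestimated, so the bound improves by $c(1-b_w)$. Consequently,

$$g(a,b)\ge\Lambda(a,b)\ge g_0-\tfrac12\log(1-\theta^2u^2)-t(a)\operatorname{artanh}(\theta u)+c\sum_{w\ne x,y}a_w(1-b_w).$$

Since $t(a)u\le0$, the two middle terms add up to at least $\theta^2u^2/2$. Add the same inequality with $a,b$ exchanged. The sign conditions imply $\min(a_w,b_w)\le\frac12$, and hence

$$a_w(1-b_w)+b_w(1-a_w)\ge\tfrac13(a_w+b_w).$$

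This proves (ii). ∎

Part (ii) says that the cheapest place to cross $\{t=0\}$ is the midpoint $p_0$. Part (i) says that, from there, each nearest-neighbor step should multiply $t$ by $1/\theta$. The next proof makes this count precise.

**Proposition 5.** *For each edge $\{x,y\}$ of $\mathcal T_0$, the tree path $\Gamma_{xy}$ from $v_x$ to $v_y$ has $\ell_{xy}\log s+O_P(1)$ edges. The largest distance from its vertices to $[\delta_x,\delta_y]$ tends to zero in probability.*

*Proof.* Fix $B\ge1$ and put $\varepsilon:=Bs^{-1/(2d-1)}$. Constants below do not depend on $B$, but how large $s$ must be may depend on it.

*Step 1: sampling.* Let $\mathcal F$ be the event that each set $\{\omega_{\pm\varepsilon j^2}\le\varepsilon^2j^2\}$, for integers $1\le j\le\varepsilon^{-1/2}$, contains at least two vertices. By (7),

$$\mathbb P(\mathcal F^c)\lesssim\sum_{j\ge1}e^{-cBj},$$

which tends to zero as $B\to\infty$. We work on $\mathcal F$. Taking $j=\lfloor\sqrt{|u|/\varepsilon}\rfloor$ shows that

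$$\text{for each }\varepsilon\le|u|\le1,\text{ at least two vertices satisfy }\omega_u\le17\varepsilon|u|.\tag{8}$$

*Step 2: descent to a corner.* Let $L_1\ge34$ be a large constant. Let $a_0$ be any vertex with $L_1\varepsilon\le t(a_0)\le\theta$ and $\beta(a_0)\le\varepsilon$. Put $a_j:=\pi^ja_0$ and $t_j:=t(a_j)$.

Suppose that $L_1\varepsilon\le t_j\le\theta$ and $\beta(a_j)^2\le\varepsilon t_j$, as is true for $j=0$. Put $u:=t_j/\theta$. Use (2) to replace $a_j$ by $p_{t_j}$, and apply Proposition 4(i). For all $b$ this gives

$$c\,\omega_u(b)-L\varepsilon t_j\le g(a_j,b)-g(a_j,p_u)\le L\omega_u(b)+L\varepsilon t_j.\tag{9}$$

Comparing $a_{j+1}$ with a vertex from (8) other than $a_j$, we obtain $\omega_u(a_{j+1})\lesssim\varepsilon t_j$. That is,

$$t_{j+1}=\frac{t_j}{\theta}\Big(1+O\big(\sqrt{\varepsilon/t_j}\big)\Big),\qquad\beta(a_{j+1})\lesssim\varepsilon t_j,$$

with constants independent of $L_1$. Choose $L_1$ so large that $t_{j+1}\ge\theta^{-1/2}t_j$. For large $s$ we also have $\beta(a_{j+1})^2\le\varepsilon t_{j+1}$.

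The induction thus runs until the first index $J$ with $t_J>\theta$. The relative errors are bounded by a geometric series, so

$$J=\frac{\log(1/t_0)}{\log(1/\theta)}+O(1).$$

At $j=J$, the lower bound in (9) holds with $u=1$. Comparing with (8) and using that $g$ is Lipschitz gives $\omega_1(a_{J+1})\lesssim\sqrt\varepsilon$. So $a_{J+1}$ is within $O(\varepsilon^{1/4})$ of $\delta_x$, and Proposition 3 joins it to $v_x$.

The vertices $a_0,\dots,a_J$ are distinct and form a tree path. The tree path from $a_0$ to $v_x$ is contained in the walk just constructed. It therefore

- has $J+O(1+N_x)$ edges;
- stays in $\{t\ge t_0\}$ and within $O(\varepsilon^{1/4})$ of the segment;
- has all weights at most $\max\{g(a_0,\pi a_0),O(\varepsilon^{1/4})\}$.

The mirror statements hold for negative $t$ and $v_y$.

*Step 3: the crossing.* Use (8) with $u=\pm2L_1\varepsilon$ to choose vertices $a^\pm$. Step 2 applies to both, and Proposition 4(ii) gives $g(a^+,a^-)\le g_0+O(\varepsilon^2)$. Since $g(a^\pm,\pi a^\pm)\le g(a^+,a^-)$, we obtain a walk from $v_x$ to $v_y$ whose weights are all at most $g_0+O(\varepsilon^2)$. By the minimax property, the same bound holds on $\Gamma_{xy}$.

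Some edge of $\Gamma_{xy}$ crosses $\{t=0\}$. By Proposition 4(ii), both its ends lie in

$$Q:=\{|t|\le L_2\varepsilon,\ \beta\le\varepsilon\}$$

for a constant $L_2\ge L_1$. If $\{a,b\}$ is any edge of $\Gamma_{xy}$ with $a\in Q$, then (2), Proposition 4(i) and $g(a,p_0)\ge g_0$ give

$$O(\varepsilon^2)\ge g(a,b)-g_0\ge c\,\omega_0(b)-L\varepsilon\sqrt{\omega_0(b)}.$$

Hence $\omega_0(b)\le L_3\varepsilon^2$ for a constant $L_3$.

Extend the crossing edge to a maximal subpath of $\Gamma_{xy}$ inside $Q$. Let $b^+$ and $b^-$ be the next vertices toward $v_x$ and $v_y$, respectively. They satisfy $\omega_0\le L_3\varepsilon^2$ and lie outside $Q$. So $\beta(b^\pm)\le\varepsilon$ and $L_2\varepsilon<|t(b^\pm)|\lesssim\varepsilon$.

If $t(b^+)$ were negative, Step 2 would show that the tree path from $b^+$ to $v_y$ avoids $Q$, which is false. Thus $t(b^+)>0$, and likewise $t(b^-)<0$.

By Step 2, each outer part of $\Gamma_{xy}$ has $\log(1/\varepsilon)/\log(1/\theta)+O_P(1)$ edges. The middle part lies in $\{\omega_0\le L_3\varepsilon^2\}$, which by (7) contains $O(B^{2d-1})$ vertices in expectation. Since $2d-1=2n-3$ and $\mathbb P(\mathcal F)$ can be made arbitrarily close to one, both claims follow. ∎

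### C. Typical Vertices

**Proposition 6.** *For every $a\in\Delta$, the minimizer $\Phi(a)$ of $g(a,\cdot)$ is unique, and $\Phi$ is continuous. For almost every $a$, there is a ground point $X(a)$ such that $\Phi^j(a)=\delta_{X(a)}$ for all large $j$.*

*Proof.* Let $T:=\operatorname{supp}a$. By (3), all minimizers $\nu$ have the same $(K\nu)_T$. They therefore share $q$, and are supported in the same set $S:=\{w:(Kq)_w=1\}$. Since $K_{ST}q_T=\mathbf 1$, assumption (A2) forces $|S|\le|T|$ and linear independence of the rows of $K_{ST}$. Thus $(K\nu)_T=K_{TS}\nu_S$ determines $\nu$. Continuity follows by compactness.

By Proposition 1(ii), $h(\Phi a)\le R(a)-h(a)\le h(a)$, strictly unless $a\in Z$. Hence any limit point $p$ of an orbit lies in $Z$, and $h\ge h(p)$ along the whole orbit.

At $p$ we have $T\subseteq S$, so $S=T$ and $Kq<1$ outside $T$. By continuity, $\Phi$ maps a neighborhood of $p$ into the face spanned by $T$. On this face $h<h(p)$ except at $p$. The orbit must therefore hit $p$.

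It remains to exclude points of $Z$ that are not corners. Call a set *negligible* if it contains no corner and has relative volume zero in every face of positive dimension. We claim that preimages of negligible sets under $\Phi$ are negligible.

Consider the $a$ for which $\operatorname{supp}a=T$ and $\operatorname{supp}\Phi(a)=S'$ are prescribed. There $\nu=\Phi(a)$ solves

$$K_{S'T}\big(a_T/K_{TS'}\nu_{S'}\big)=\mathbf 1.$$

The rows of $K_{S'T}$ are independent. So the derivative of the left side in $\nu_{S'}$ is negative definite, and its derivative in $a_T$ is onto. On this set, $\Phi$ therefore agrees locally with a submersion $\mathbb R^T\to\mathbb R^{S'}$. Pairing the equation with $\nu_{S'}$ shows that this map preserves total mass, so it restricts to a submersion between the two faces. Submersions pull null sets back to null sets, which proves the claim.

The non-corner points of $Z$ form a negligible set. So does the union of its iterated preimages. ∎

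By (6), a neighborhood of each corner is mapped to that corner. Thus $X(\mu_1)$ takes each of the $n$ values with positive probability. We can now state the limit shape.

> **Theorem 1.** *Assume (A1) and (A2). For all ground points $x,y$,*
> $$\operatorname{dist}(v_x,v_y)=\ell(x,y)\log s+O_P(1).$$
> *Moreover, $\operatorname{dist}(\mu_1,v_{X(\mu_1)})=O_P(1)$. Consequently,*
> $$\operatorname{dist}(\mu_1,\mu_2)=\ell\big(X(\mu_1),X(\mu_2)\big)\log s+O_P(1),$$
> *and $\operatorname{diam}\mathcal T_s=\Theta_P(\log s)$.*

*Proof.* The edge set of the tree path from $v_x$ to $v_y$ is the sum modulo two of the paths $\Gamma$ along the route from $x$ to $y$ in $\mathcal T_0$. Distinct edges of the simplex meet only at corners. By Propositions 5 and 3, two such paths thus share $O_P(1)$ vertices. This proves the first statement.

The vertices become dense almost surely. By compactness and uniqueness of minimizers, $\max_{i\le s}|\pi\mu_i-\Phi(\mu_i)|\to0$. Hence $\pi^j\mu_1\to\Phi^j(\mu_1)$ for each fixed $j$. Propositions 6 and 3 give the second statement. The rest follows from the triangle inequality and Proposition 2. ∎

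**Remark 1 (Sense of the limit).** The distances among any fixed number of sampled vertices, divided by $\log s$, converge to distances among independent samples from $(\mathcal T_0,\ell)$. The density $f$ affects only the masses $\mathbb P(X(\mu_1)=x)$ that this limit places on the ground points.

**Remark 2 (The factor $2n-3$).** Near $p_0$, the weight grows quadratically along the segment and linearly in the other $n-2$ directions. This is why the crossing is located at scale $s^{-1/(2n-3)}$, whereas the sample spacing is $s^{-1/(n-1)}$.

## IV. Degrees and Cost

Only (A1) is assumed in this section. For interior $a$, the minimizer $\nu=\Phi(a)$ is unique by (3). Put $S:=\operatorname{supp}\nu$ and $k(a):=|S|-1$. Call an interior point $a$ *regular* if $\zeta=\zeta(a)$ is strictly positive on $S^c$. The optimality condition can be inverted as

$$a=(K\nu)\,\big(K^{-1}e^{-\zeta}\big).\tag{10}$$

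For fixed $S$, this is a smooth map of the $d$ parameters $(\nu,\zeta_{S^c})$. Nonregular interior points are images of lower-dimensional parameter sets, so almost every $a$ is regular.

These parameters are local coordinates near a regular point. Indeed, if $\dot a=0$ along a parameter direction, then $K\dot q$ vanishes on $S$, so

$$0=\langle\dot\nu,K\dot q\rangle=-\sum_xa_x\frac{(K\dot\nu)_x^2}{(K\nu)_x^2}.$$

This forces $\dot\nu=0$, and then $\dot\zeta=0$.

Put $\bar g(a,b):=g(a,b)-R(a)$ and $\chi_\nu(b):=b(S^c)+|b-\nu|^2$. For a fixed regular $a$ with $k=k(a)$, inequality (3) and Taylor's formula give the first of the estimates

$$\bar g(a,b)\asymp\chi_\nu(b),\qquad\operatorname{vol}\{\chi_{\nu'}\le r\}\asymp r^{d-k/2}.\tag{11}$$

The second holds for small $r$ and for $\nu'$ near $\nu$ in the same face. The constants now depend on $a$.

### A. Degrees of Hubs

> **Theorem 2.** *Let $\gamma_k:=2(d-k)/(2d-k)$. Then*
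> $$\deg(\pi\mu_1)\big/s^{\gamma_{k(\mu_1)}}=\Theta_P(1).$$

*Proof.* Put $b:=\pi\mu_1$. By Proposition 2,

$$1\le|\pi^{-1}b|\le\deg b\le|\pi^{-1}b|+O_P(1).$$

It suffices to prove the statement for $|\pi^{-1}b|$, conditionally on $\mu_1=a$ regular. Set $r:=s^{-2/(2d-k)}$, so that $sr^{d-k/2}=1$ and $sr^{k/2}=s^{\gamma_k}$.

*Upper bound.* The case $k=0$ is trivial. Otherwise let $u_1,\dots,u_k$ be an orthonormal basis of the directions of the face containing $\nu$. Consider the $2k+1$ sets

$$\{\chi_{\nu'}\le Br\},\qquad\nu'\in\{\nu,\ \nu\pm L_2\sqrt{Br}\,u_i\}.$$

By (11), for fixed $L_2$, large $B$ and then large $s$, each contains two vertices with probability close to one. On this event $\chi_\nu(b)\le L_1Br$, where $L_1$ depends on neither $B$ nor $L_2$. We take $L_2:=\sqrt k(\sqrt{L_1}+2)$.

For $a'\in\Delta$, let $\tau$ be the projection of $\nabla_2g(a',\nu)$ onto the span of the $u_i$. Uniformly in $a'$ and $b'$,

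$$g(a',b')=g(a',\nu)+\langle\tau,b'-\nu\rangle+O(\chi_\nu(b')).$$

Suppose $\pi a'=b$. One of the sets above supplies a vertex $b'\ne a'$ with

$$\langle\tau,b'-\nu\rangle\le-(\sqrt{L_1}+1)|\tau|\sqrt{Br},$$

whereas $\langle\tau,b-\nu\rangle\ge-|\tau|\sqrt{L_1Br}$. Since $g(a',b)\le g(a',b')$, we get $|\tau|\lesssim\sqrt{Br}$.

The potential $\psi=\nabla_2g(a',\nu)$ can thus be normalized to be $O(\sqrt{Br})$ on $S$. The maps $\Psi$ are nonexpansive in the maximum norm, and $\Psi_\nu\psi$ depends only on $\psi_S$. Therefore $\psi=\Psi_{a'}\Psi_\nu0+O(\sqrt{Br})$, which gives

$$\big(K(a'/K\nu)\big)_S=\mathbf 1+O(\sqrt{Br}).$$

The left side is linear in $a'$ and has rank at least $k$ on the directions of $\Delta$. So $a'$ lies in a deterministic set of volume $O((Br)^{k/2})$. Markov's inequality gives the upper bound.

*Lower bound.* The case $k=d$ is trivial, so let $k<d$. Let $\bar g_1<\bar g_2$ be the two smallest values of $\bar g(a,\mu_i)$, $i\ge2$. The function $\bar g(a,\cdot)$ is convex and vanishes at $\nu$. Hence, for $\alpha\in(0,1)$,

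$$\operatorname{vol}\{\bar g(a,\cdot)\le(1-\alpha)v\}\ge(1-\alpha)^d\operatorname{vol}\{\bar g(a,\cdot)\le v\}.$$

Given $\bar g_2$, the vertex $b$ has density proportional to $f$ on $\{\bar g(a,\cdot)<\bar g_2\}$. Combining this with (11) and $\bar g(a,a)>0$, we find that with probability $1-O(\alpha)-o(1)$,

$$\bar g_1\le(1-\alpha)\bar g_2,\qquad\alpha r\le\bar g_2\le\bar g(a,a).\tag{12}$$

Let $U$ be the set of $a'$ whose coordinates satisfy $|\nu'-\nu|\le\varepsilon\sqrt r$ and $|\zeta'-\zeta|\le\varepsilon$. Its volume is of order $\varepsilon^dr^{k/2}$. For $a'\in U$,

$$\bar g(a',b')=\langle\zeta',b'\rangle+\int_0^1(1-\lambda)\,\nabla_2^2g\big(a',\nu'+\lambda(b'-\nu')\big)[b'-\nu',b'-\nu']\,d\lambda.$$

Subtract the same formula for $a$. Since $|a'-a|\lesssim\varepsilon$ and the Hessian is Lipschitz, we obtain

$$|\bar g(a',b')-\bar g(a,b')|\lesssim\varepsilon\big(\bar g(a,b')+r\big)\qquad\text{for all }b'.$$

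If $\varepsilon$ is a sufficiently small multiple of $\alpha^2$, then (12) implies $\pi a'=b$ for every vertex $a'\in U\setminus\{b\}$. The number of $\mu_2,\dots,\mu_s$ in $U$ is binomial, with mean of order $\varepsilon^ds^{\gamma_k}\to\infty$. Since $\alpha$ is arbitrary, the lower bound follows. ∎

**Corollary 1.** *The largest degree is $\Theta_P(s)$. The fraction of leaves tends to one in probability if and only if $K^{-1}\mathbf 1$ has a nonpositive entry. If $K^{-1}\mathbf 1>0$, as holds for small $\eta$, every $k\in\{0,\dots,d\}$ has positive probability.*

*Proof.* By (6), $k=0$ has positive probability. Applying Theorem 2 to a large fixed number of vertices gives the first statement.

By (10), $k=d$ requires $K^{-1}\mathbf 1>0$. Conversely, under this condition, taking $\zeta_{S^c}$ small and positive in (10) realizes every support $S$ on an open set.

By Proposition 2, the number of non-leaves differs by $O_P(1)$ from the size of the image of $\pi$. That size has expectation $s\,\mathbb E\big[1/|\pi^{-1}(\pi\mu_1)|\big]$. By the proof of Theorem 2, this is $o(s)$ exactly when $\mathbb P(k(\mu_1)=d)=0$. ∎

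### B. Fluctuations of the Cost

Put $Y:=R-H$. This continuous function vanishes at the corners. It is negative in the interior, where $R(a)\le\Lambda(a,a)<H(a)$. So $Y(\mu_1)$ has positive variance. Let $G$ be a centered Gaussian variable with this variance.

Let $\Omega_x$ be the set of regular $a$ with $\Phi(a)=\delta_x$. Let $\mathcal P_x$ be a Poisson process of intensity $f(\delta_x)$ on the nonnegative orthant with coordinates $w\ne x$. Take these processes and $G$ independent, and define

$$\Xi:=\sum_x\int_{\Omega_x}\ \min_{\xi\in\mathcal P_x}\sum_{w\ne x}\zeta_w(a)\,\xi_w\ f(a)\,da.$$

> **Theorem 3.** *We have*
> $$W_s=s\,\mathbb EY(\mu_1)+s^{1/2}G_s+s^{1-1/d}\,\Xi_s+O_P(1),$$
> *where $(G_s,\Xi_s)$ converges in distribution to $(G,\Xi)$. Hence*
> $$\frac{W_s-s\,\mathbb EY(\mu_1)}{s^{\max(1/2,\,1-1/d)}}\ \Longrightarrow\ \begin{cases}G,&n=2,\\G+\Xi,&n=3,\\\Xi,&n\ge4.\end{cases}$$
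> *The limit is nondegenerate, and it is Gaussian only for $n=2$.*

*Proof.* By (1) and Proposition 2, the expansion holds with

$$G_s:=s^{-1/2}\sum_i\big(Y(\mu_i)-\mathbb EY(\mu_1)\big),\qquad\Xi_s:=\frac1s\sum_is^{1/d}\,\bar g(\mu_i,\pi\mu_i).$$

Define

$$m_{x,s}(\zeta):=s^{1/d}\min_{j\le s}\sum_{w\ne x}\zeta_w(\mu_j)_w,\qquad F_s(a):=\sum_x\mathbf 1_{\Omega_x}(a)\,m_{x,s}(\zeta(a)).$$

The distance from a given point to the nearest of $\mu_2,\dots,\mu_s$ has $L^2$ norm $O(s^{-1/d})$, uniformly in the point. Since $g$ is Lipschitz and $\zeta$ is bounded, both $s^{1/d}\bar g(\mu_1,\pi\mu_1)$ and $F_s(\mu_1)$ are bounded in $L^2$.

Their difference tends to zero in probability. To see this, condition on $\mu_1=a$ regular. If $k\ge1$, then $F_s(a)=0$, and (11) gives

$$\bar g(a,\pi a)=O_P(s^{-2/(2d-k)})=o_P(s^{-1/d}).$$

If $a\in\Omega_x$, then $\bar g(a,b)=\langle\zeta(a),b\rangle(1+O(|b-\delta_x|))$, and both minima are attained at vertices tending to $\delta_x$. By exchangeability, $\Xi_s-\frac1s\sum_iF_s(\mu_i)\to0$ in $L^1$.

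Fix $\varepsilon>0$. Partition each $\Omega_x$, apart from a set of probability at most $\varepsilon$, into finitely many cells $I$ on which every $\zeta_w$, $w\ne x$, varies by a factor at most $1+\varepsilon$. Pick a value $\zeta_I$ from each cell. The function $m_{x,s}$ is monotone and homogeneous, and $m_{x,s}(\mathbf 1)$ is tight. The law of large numbers for the cell frequencies gives

$$\Big|\frac1s\sum_iF_s(\mu_i)-\sum_{x,I}\mathbb P(\mu_1\in I)\,m_{x,s}(\zeta_I)\Big|\le\big(O(\varepsilon)+o_P(1)\big)\sum_xm_{x,s}(\mathbf 1).$$

The samples near the corners, magnified by $s^{1/d}$, converge jointly to the $\mathcal P_x$. So the finite sum converges in distribution to the corresponding approximation of $\Xi$.

This convergence holds jointly with $G_s\Rightarrow G$, with independent limits. Indeed, with probability tending to one, the finite sum is determined by the $O_P(\log^ds)$ vertices within $s^{-1/d}\log s$ of the corners. These contribute $o_P(1)$ to $G_s$. Given them, the other vertices are independent, with a common law within $O(s^{-1}\log^ds)$ of the original one in total variation. As $Y$ is bounded, the conditional central limit theorem gives the same limit $G$. Letting $\varepsilon\to0$ proves the joint convergence.

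Finally, $\Xi$ is finite and nonnegative. It is unbounded, because each $\Omega_x$ has positive volume and $\mathcal P_x$ misses any bounded set with positive probability. So $\Xi$ is neither constant nor Gaussian. By Cramér's theorem, independent summands of a Gaussian variable are Gaussian or constant, so $G+\Xi$ is not Gaussian either. ∎

## V. Worked Examples

Both examples are evaluated in closed form from the results above.

### A. Two Ground Points

Let $n=2$, $K_{12}=1/3$, and let $f$ be uniform. Then $\theta=1/2$, so $\Phi$ doubles the coordinate $t$ and clips it to $[-1,1]$.

Without regularization, the optimal graph lists the measures in order, and its two extreme vertices are $s-1$ edges apart. With regularization, Theorem 1 places them $2\log_2s+O_P(1)$ edges apart. Every other vertex with $|t|>1/2$, about half of the sample, is joined directly to one of the two extremes.

### B. Three Ground Points

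Let $n=3$ and $(K_{12},K_{23},K_{13})=(1/3,1/5,1/10)$. Both assumptions hold, and $K^{-1}\mathbf 1>0$. The ground tree is the path $1$–$2$–$3$, with

$$\ell_{12}=\frac2{3\log2}\approx0.96,\qquad\ell_{23}=\frac2{3\log(3/2)}\approx1.64.$$

For every admissible $f$, the tree path from $v_1$ to $v_3$ follows the two sides of the triangle that meet at $\delta_2$, although the vertices fill the whole triangle. The degree orders in Theorem 2 are $s$, $s^{2/3}$ and $1$, and each occurs with positive probability. The cost has non-Gaussian fluctuations of order $\sqrt s$.

## VI. Conclusion

Over many random measures, the optimal MSB differs from its nearest-neighbor forest in $O_P(1)$ edges. From this reduction we obtained its limit shape, the degrees of its hubs, and the fluctuations of its cost. The limit shape is the MST of the ground points.

Two questions remain open. Regular grids violate (A2), so Theorem 1 does not cover them, although Proposition 2 and Theorems 2 and 3 do. We have also determined the order of the diameter but not its leading constant.
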